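# When Does the Fruit-Fly Classifier Learn? Consistency, Capacity and Rates for FlyNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FlyNN classifier hashes each input to $\rho$ of $m$ units and keeps one Bloom filter per class, whose entries decay by a factor $\gamma$ at each activation. It was designed to imitate nearest neighbor classification. We determine exactly when it is universally consistent, in the standard model with hash directions uniform on the sphere in $\mathbb R^d$. For $d\ge3$ and $n$ training examples, this holds if and only if $\rho/m\to0$, $n\rho/m\to\infty$, and $\min\{\rho,n(1-\gamma)\}$ stays bounded. When only the last condition fails, a generic distribution has Bayes error zero while the error of FlyNN tends to one along a subsequence. We also show that the largest set of inputs that are all novel relative to one another has expected size $\Theta(m\rho^{-2/d})$. This capacity determines the worst-case convergence rate at fixed decay, up to a logarithmic factor. Slowing the decay restores consistency and the minimax rate, with no extra communication in federated training.

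## 1 Introduction

The olfactory circuit of the fruit-fly represents an odor by a few active cells in a large population. This mechanism has been formalized as a locality sensitive hash, FlyHash (Dasgupta, Stevens, and Navlakha 2017), and as a novelty detector, the Fly Bloom Filter or FBF (Dasgupta et al. 2018). The FlyNN classifier of Ram and Sinha (2022), building on Sinha and Ram (2021), stores each class in an FBF and predicts the class to which the test point looks least novel. Filters trained by different parties merge exactly, so FlyNN needs only one round of federated training.

Ram and Sinha relate FlyNN to the $k$-nearest neighbor classifier ($k$NNC) under conditions on the margin, the neighbor distances and the test distribution. The best known guarantee for $k$NNC needs no such conditions: if $k\to\infty$ and $k/n\to0$, its error approaches the Bayes error for every distribution (Stone 1977). We ask *for which hyper-parameters FlyNN has this property*.

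One expects two conditions. The region activating a unit should shrink, and it should still contain many examples. We find that there is a third, which comes from the multiplicative decay. The novelty score is dominated by the *least* used active unit. With many active units, some of them barely touch the test point's own class, and these few decide the prediction.

Working in the spherical model of FlyHash (Dasgupta and Tosh 2020), we obtain these results:

- We give necessary and sufficient conditions for universal consistency. If the third condition fails, however slowly, FlyNN can be wrong on almost every test point.
- We determine the novelty capacity of the FBF up to constants, through a connection with random points in convex position.
- We prove nearly matching upper and lower bounds on the worst-case excess error. At fixed decay, using $\rho$ active units divides the effective sample size by $\rho^{1-2/d}$.
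- We show that a slower decay makes federated FlyNN universally consistent and minimax optimal for every $\rho$.

In §2 we define FlyNN and state the results. We treat federated training in §3, earlier work in §4, and limitations in §5. The proofs are in Appendices A–D.

## 2 The FlyNN Classifier

Fix $d\ge2$ and put $D=d-1$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$, geodesic distance $\operatorname{dist}$, and closed caps $B(x,s)$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and, where these appear, on the parameters $\alpha,\gamma_0$ of Theorem 5.

The lifting matrix has independent rows $\theta_1,\dots,\theta_m\sim\sigma$. The FlyHash $h(x)\in\{0,1\}^m$ is the indicator of the set $A(x)$ of the $\rho$ indices with largest $\theta_j^\top x$, with ties broken by index. We call these units *active* for $x$. The *cell* of unit $j$ is $C_j=\{x:j\in A(x)\}$.

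Ram and Sinha use sparse binary rows. In fixed dimension there are finitely many such rows, so there are two distinct inputs that receive the same hash for every lifting matrix. Universal consistency is then impossible. Uniform rows remove this obstruction, and we leave the rest of their algorithm unchanged.

### 2.1 Training and inference

Let $(X_i,Y_i)_{i\le n}$ be independent samples from a distribution $P$ on $\mathbb S\times\{0,1\}$. The filters $w_0,w_1$ start as all-ones vectors. An example $(x,y)$ multiplies the entries of $w_y$ indexed by $A(x)$ by $\gamma\in(0,1)$. If $N_{lj}$ counts the examples of class $l$ in $C_j$, the novelty scores are

$$S_l(x)=w_l^\top h(x)=\sum_{j\in A(x)}\gamma^{N_{lj}}.$$

FlyNN predicts $1$ if $S_1(x)<S_0(x)$, and $0$ otherwise. We exclude $\gamma=0$, which already fails on a single point with $\Pr(Y=1)=2/3$ because both scores eventually vanish.

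Let $L_n(P)$ be the probability of error, taken over the rows, the sample and an independent test pair $(X,Y)$. Let $L^*(P)$ be the Bayes error. We write $\mu$ for the law of $X$ and $g(x)=\mathbb E[2Y-1\mid X=x]$.

### 2.2 Analysis of FlyNN: consistency

Let $m,\rho,\gamma$ be deterministic functions of $n$. FlyNN is *universally consistent* if $L_n(P)\to L^*(P)$ for every $P$.

**Theorem 1 (Universal consistency).** *For $d\ge3$, FlyNN is universally consistent if and only if*

$$\text{(i) }\ \rho/m\to0,\qquad \text{(ii) }\ n\rho/m\to\infty,\qquad \text{(iii) }\ \sup_n\,\min\{\rho,\ n(1-\gamma)\}<\infty .$$

*For $d=2$, it is universally consistent if and only if (i) and (ii) hold.*

**Remark 1.** For $d\ge3$ and fixed $\gamma$, the number of active units must stay bounded. Even $\rho\sim\log\log n$ is too many.

**Remark 2.** To agree with $k$NNC with probability $1-\delta$ under their assumptions, Ram and Sinha take $\rho=\Omega(\log(1/\delta))$ and $m=\Omega(n\rho/\delta)$. That choice of $m$ violates (ii). At fixed decay, letting $\delta\to0$ also violates (iii).

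When (iii) fails, the failure is as large as possible.

**Theorem 2 (Generic failure).** *Let $d\ge3$. Suppose that (i) holds and (iii) fails. Then the distributions with*

$$L^*(P)=0\qquad\text{and}\qquad\limsup_nL_n(P)=1$$

*include a dense $G_\delta$ set in the topology of weak convergence.*

**Remark 3.** When $L^*(P)=0$, the error of 1NNC tends to zero (Devroye, Györfi, and Lugosi 1996, Chapter 5). On these distributions, FlyNN and 1NNC therefore *disagree* with probability tending to one along a subsequence.

If $\rho$ grows quickly, a very simple distribution suffices. An arbitrarily light background erases a class of lower dimension.

**Proposition 3 (An explicit example).** *Let $d\ge3$ and $\varepsilon\in(0,1)$. Let class $1$ have probability $1-\varepsilon$ and be uniform on the equator $\{x_d=0\}$. Let class $0$ be uniform on $\mathbb S$, so that $L^*=0$. Suppose $\gamma$ is fixed, $\rho/m\to0$, $\rho\ge m^{3/4}$, and $n\rho/(m\log m)\to\infty$. Then $\liminf_n L_n\ge1-\varepsilon$.*

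For example, this applies to $m=n$ and $\rho=\lceil n^{3/4}\rceil$.

### 2.3 Analysis of FlyNN: capacity and rates

**Definition 1.** Given a finite set $Z\subset\mathbb S$, a unit is *private* to $z\in Z$ if it is active for $z$ and for no other point of $Z$. The set is *mutually novel* if each of its points has a private unit. The *novelty capacity* $I$ is the largest size of a mutually novel set.

Equivalently, each $z\in Z$ receives a positive novelty score from the binary FBF ($\gamma=0$) storing $Z\setminus\{z\}$. The set may be chosen after seeing the rows. Clearly $I\le m$, and well separated inputs give about $m/\rho$.

**Theorem 4 (Novelty capacity).** *For all $\rho\le m$, we have $\mathbb EI\le Cm\rho^{-2/d}$. If $\rho\le m/4$, then also $\mathbb EI\ge cm\rho^{-2/d}$.*

The capacity acts as the effective number of parameters of FlyNN. For $\alpha\in(0,1]$, let $\mathcal P_\alpha$ contain all $P$ for which a version of $g$ satisfies $|g(x)-g(y)|\le\operatorname{dist}(x,y)^\alpha$. The marginal $\mu$ is arbitrary. Put

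$$\mathcal E=\sup_{P\in\mathcal P_\alpha}\big(L_n(P)-L^*(P)\big),\qquad V=\frac{m\rho^{-2/d}}n,\qquad\Lambda=\log(2\rho).$$

**Theorem 5 (Worst-case excess error).** *For all $n$, $\rho\le m$ and $\gamma\in(0,1)$:*

*(a)* $\mathcal E\le C\big((\rho/m)^{\alpha/D}+\sqrt{\Lambda V}\big)$.

*(b)* $\mathcal E\le C\gamma^{-n}\big((\rho/m)^{\alpha/D}+\sqrt{m/(\rho n)}\big)$.

*(c) If $\rho\le m/4$ and $\gamma\le\gamma_0<1$, then* $\mathcal E\ge c\big((\rho/m)^{\alpha/D}+\sqrt{\min\{V,1/\Lambda\}}\big)$.

**Remark 4.** Since $\mathcal E\le1$, parts (a) and (c) match up to a factor $C\sqrt\Lambda$. For $\gamma\le\gamma_0$ and $\rho\le n$, the best choice of $m\ge4\rho$ gives a value of $\mathcal E$ between $c$ and $C\sqrt\Lambda$ times

$$\big(\rho^{1-2/d}/n\big)^{\alpha/(2\alpha+D)}.$$

The minimax rate in $D$ dimensions is $n^{-\alpha/(2\alpha+D)}$ (Yang 1999; Audibert and Tsybakov 2007). In this range of parameters and for $d\ge3$, FlyNN can therefore attain the minimax rate if and only if $\rho$ is bounded.

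## 3 Consistent Federated FlyNN

Ram and Sinha (2022, Theorem 4) prove that their non-private federated algorithm, FlyNNFL, returns exactly the filters obtained by training on the pooled data. All our results thus apply to FlyNNFL, however the sample is divided among the parties.

**Corollary 6.** *For any sequence $\rho$, take $m=\lceil\rho\,n^{D/(2\alpha+D)}\rceil$ and $\gamma=1-1/n$, for $n\ge2$. Then non-private FlyNNFL is universally consistent, and $\mathcal E\le Cn^{-\alpha/(2\alpha+D)}$.*

This follows from Theorems 1 and 5(b), since $\gamma^{-n}\le4$.

**Changing the decay after training.** The merged filters determine $n$, because $\sum_{l,j}\log_\gamma w_l[j]=n\rho$. Raising each entry to the power $\log(1-1/n)/\log\gamma$ gives the filters for decay $1-1/n$. In exact arithmetic, each party can do this locally, without the training data.

## 4 Related work

The analyses of FlyNN by Sinha and Ram (2021) and Ram and Sinha (2022) give sufficient conditions for agreement with nearest neighbors. They rest on the bounds on expected novelty of Dasgupta et al. (2018).

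Dasgupta and Tosh (2020) introduced the spherical model, showed that its cells are local, and proved approximation bounds for linear readouts. The closest statistical result is due to Sinha (2024). He constructs a different classifier from the same hash, writes it as a local average of the labels, and proves consistency by Stone's theorem, together with a minimax rate. Sinha and Tosh (2026) obtain optimal density estimates from a linear readout. These arguments do not cover the exponential readout of FlyNN, and Theorems 1 and 5(c) show that it behaves differently. Theorem 5(b) is the part of our work nearest to theirs. Senge (2026) uses a linear surrogate of the FBF in experiments to avoid saturation, which resembles the slow decay of §3.

Several of our tools are classical. The capacity $I$ is a one-sided form of the star number of Hanneke and Yang (2015), and Lemma 8 parallels their bound on the disagreement coefficient. The covering argument in Appendix D.1 comes from kernel regression (Devroye and Wagner 1980). The probability that random points are in convex position was estimated by Bárány (2001). The exception $d=2$ mirrors the behavior of non-centered maximal functions, which satisfy a weak-type inequality for every measure on the line but not in the plane (Sjögren 1983).

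## 5 Limitations & Future Work

Our results are theoretical and concern two classes, fixed dimension and uniform rows. The constants may grow exponentially with $d$. The negative results do not contradict the good accuracy reported for tuned FlyNN on finite datasets. It remains open to remove the factor $\sqrt\Lambda$ in Theorem 5, to find the rate for intermediate decay $1/n\ll1-\gamma\ll1$, and to treat differentially private training.

## Appendix A. Preliminaries & notation

Let $f=\rho/m$ and $v(s)=\sigma(B(x,s))$. On $[0,\pi]$, the derivative $v'(s)$ is proportional to $\sin^{D-1}s$, so $v(s)\asymp s^D$. Define $r\in(0,\pi]$ by $v(r)=f$. Thus $r\asymp f^{1/D}$.

Let $R(x)$ be the distance from $x$ to its $\rho$-th nearest row. The function $R$ is 1-Lipschitz. Rows nearer than $R(x)$ are active for $x$, and rows farther than $R(x)$ are not. Let

$$\ell(x)=\sup\{\operatorname{dist}(x,y):A(x)\cap A(y)\ne\emptyset\}.$$

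**Lemma 7 (Locality).** *There is $u_0=u_0(d)\ge2$ such that, for fixed $x,y$:*

*(a) $\Pr(R(x)\le r/u_0)\le e^{-c\rho}$, and $\Pr(R(x)>ur)\le e^{-c\rho u^D}$ for $u\ge u_0$.*

*(b) $\Pr(\ell(x)>ur)\le Ce^{-cu^D}$ for $u>0$.*

*(c) $\mathbb E(mv(R(x))-\rho)^2\le2\rho$. Moreover, $R(x)/r\to1$ in probability as $\rho\to\infty$, uniformly in $m$.*

*(d) $\mathbb E|A(x)\setminus A(y)|\le C\rho\operatorname{dist}(x,y)/r$.*

*Proof.* (a) The number of rows in $B(x,s)$ is binomial with mean $mv(s)$. For large $u_0$, this mean is at most $\rho/2$ at $s=r/u_0$, and at least $cu^D\rho\ge2\rho$ at $s=ur\le\pi$. Apply Chernoff bounds.

(b) We may assume $u\ge4u_0$. Suppose $R(x)\le ur/4$, and some $y$ at distance $s>ur$ shares a unit with $x$. Then $R(y)\ge s-ur/4$. The point $z$ at distance $ur$ from $x$ on a geodesic to $y$ therefore has $R(z)\ge3ur/4$. Hence some point of a fixed $(ur/4)$-net of $B(x,ur)$ has $R\ge ur/2$. The net can be taken of size at most $C$. Apply (a) to its points and to $x$.

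(c) The variable $v(R(x))$ has law $\mathrm{Beta}(\rho,m+1-\rho)$. So $mv(R(x))$ has mean in $[\rho-1,\rho]$ and variance at most $\rho$. The second claim follows because $t\mapsto\log v^{-1}(e^t)$ is uniformly continuous on $(-\infty,0]$.

(d) Assume $\rho<m$, and put $\delta=\operatorname{dist}(x,y)$. Let $R'$ be $R$ computed without row $j$, so that $\mathbb Ev(R'(x))=f$. If $j\in A(x)\setminus A(y)$, then $R'(x)-2\delta\le\operatorname{dist}(x,\theta_j)\le R'(x)$. By independence and Jensen's inequality, this has probability at most $C\delta\,\mathbb ER'(x)^{D-1}\le C\delta f/r$. Sum over $j$. ∎

By (b), we can fix $u_1=u_1(d)$ with $\Pr(\ell(x)>u_1r)\le0.01$.

**Lemma 8 (Light cells).** *Let $\nu(x)=\min_{j\in A(x)}\mu(C_j)$. For every choice of rows and every $u\ge0$, we have $\mu\{\nu\le u\}\le Iu$.*

*Proof.* The set $\{\nu\le u\}$ is the union of the cells of mass at most $u$. Take a minimal subfamily with the same union. Each member contains a point lying in no other member. These points are mutually novel, so there are at most $I$ members. ∎

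For $F\subset\mathbb S$, define

$$G(F)=\int_Fg\,d\mu,\qquad\hat G(F)=\frac1n\sum_i(2Y_i-1)\mathbf 1\{X_i\in F\}.$$

Then $\mathbb E(\hat G(F)-G(F))^2\le\mu(F)/n$ for fixed $F$. The identity $\gamma^a-\gamma^b=(1-\gamma)\sum_{i=a}^{b-1}\gamma^i$ for $a<b$ gives

$$S_0(x)-S_1(x)=n(1-\gamma)\sum_{j\in A(x)}b_j\hat G(C_j)\quad\text{for some }b_j\in[\gamma^n,1].\tag{1}$$

In particular, *if all active cells have the same strict majority label, FlyNN predicts that label*.

Let $\operatorname{loss}(x)$ equal $|g(x)|$ if FlyNN differs from the Bayes rule at $x$, and $0$ otherwise. Then $L_n-L^*=\mathbb E\operatorname{loss}(X)$. Put $H(x)=\sum_{j\in A(x)}\mu(C_j)$, which is positive for $\mu$-almost every $x$.

**Lemma 9 (Slow decay).** *For continuous $\psi:\mathbb S\to\mathbb R$, put $\phi=|g-\psi|$ and*

$$\omega(x)=\sup_{y\in B(x,\ell(x))}|\psi(y)-\psi(x)|,$$

$$T(x)=\frac1{H(x)}\sum_{j\in A(x)}\int_{C_j}\phi\,d\mu,\qquad U(x)=\frac1{H(x)}\sum_{j\in A(x)}|\hat G(C_j)-G(C_j)|.$$

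*Then $\operatorname{loss}\le\phi+\gamma^{-n}(\omega+T+U)$ almost everywhere, and $\mathbb EU(X)\le(nf)^{-1/2}$.*

*Proof.* We have $\sum_{j\in A(x)}|\hat G(C_j)-\psi(x)\mu(C_j)|\le H(\omega+T+U)$. If $\gamma^n|\psi(x)|>\omega+T+U$, then by (1) the prediction follows the sign of $\psi(x)$. A positive loss then forces $g(x)$ and $\psi(x)$ to have opposite signs, so $|g(x)|\le\phi(x)$. In the other case, use $|g|\le\phi+|\psi|$.

Given the rows, Cauchy–Schwarz gives $\mathbb EU(x)\le\sqrt{\rho/(nH(x))}$. By convexity, $\rho/H(x)\le\rho^{-1}\sum_{j\in A(x)}1/\mu(C_j)$. The $\mu$-integral of the right side is at most $m/\rho$. Jensen's inequality finishes the proof. ∎

**Lemma 10 (Resolution).** *For each $s\in(0,\pi]$ there is $P_s\in\mathcal P_\alpha$ such that $L_n(P_s)-L^*(P_s)\ge cs^\alpha$ whenever $|r/s-1|\le1/20$ and $ns^{2\alpha}\ge C$.*

*Proof.* Fix $x$. Choose $J\le C$ *guards*: an $(s/4)$-net of $\{z:\operatorname{dist}(x,z)=s/2\}$, and one more point at distance $c_0s$ from $x$, where $c_0=c_0(d)$ is small. We claim that, with probability at least $1/2$, every cell containing $x$ contains a guard.

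For $\rho$ above a constant, Lemma 7(c) gives $0.9s<R<1.1s$ at $x$ and at all guards, with probability at least $1/2$. A row active for $x$ is then within $0.6s+0.25s$ of a guard, and so is active for it. For smaller $\rho$, Lemma 7(d) shows that the extra guard has the same hash as $x$ with probability at least $1/2$, if $c_0$ is small enough. This proves the claim.

Give $x$ mass $p=1/(2J+1)$ and each guard mass $2p$. Let $\Delta=(c_0s)^\alpha/2$ and $g(z)=\max\{\Delta-\operatorname{dist}(x,z)^\alpha,-\Delta\}$. Any set $F$ containing a guard has $G(F)\le-p\Delta$. The sum of $|\hat G(\{z\})-G(\{z\})|$ over the atoms has mean at most $\sqrt{(J+1)/n}$. So it is below $p\Delta$ with probability at least $1/2$, independently of the rows. On both events, (1) shows that FlyNN predicts $0$ at $x$. The excess error is at least $p\Delta/4$. ∎

## Appendix B. Analysis of the novelty capacity

### B.1 Proof of the upper bound in Theorem 4

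Points are in *convex position* if none lies in the convex hull of the others. For $D\ge2$, the probability $p_k$ that $k$ independent uniform points of a ball in $\mathbb R^D$ are in convex position satisfies (Bárány 2001)

$$p_k\le\big(Ck^{-2/(D-1)}\big)^k.\tag{2}$$

One can also derive (2) from Bronshtein's (1976) theorem that the compact convex subsets of the unit ball have a Hausdorff $\epsilon$-net of size $\exp(C\epsilon^{-(D-1)/2})$. Points in convex position all lie within $\epsilon$ of the boundary of one member of the net. For a given member, this has probability at most $(C\epsilon)^k$. Take $\epsilon=k^{-2/(D-1)}$.

Let $s=r/u_0$, and cover $\mathbb S$ by at most $C/f$ fixed caps $B(o,s/4)$. Let $I_o$ be the largest size of a mutually novel subset of one such cap. Since $I\le\sum_oI_o$, it suffices to prove $\mathbb EI_o\le C\rho^{1-2/d}$. Let $\Omega$ be the event $s<R(o)\le u_0r$.

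**Outside $\Omega$.** All rows active for points of the cap lie in $B(o,R(o)+s/2)$. For $u\ge1$, the number of rows in $B(o,(u+1)r)$ has second moment at most $C(u^D\rho)^2$. Split according to whether $R(o)\le s$ or $2^iu_0r<R(o)\le2^{i+1}u_0r$. Cauchy–Schwarz and Lemma 7(a) give

$$\mathbb E[I_o\mathbf 1_{\Omega^c}]\le C\sum_{i\ge0}2^{iD}\rho\,e^{-c2^{iD}\rho}\le C.$$

**On $\Omega$.** Let $x_1,\dots,x_k\in B(o,s/4)$ be mutually novel, with $k\ge2$ and private rows $\vartheta_1,\dots,\vartheta_k$. These rows are distinct almost surely. Each $R(x_a)$ exceeds $3s/4$, so every row within $s/2$ of $o$ is active for all the $x_a$. The private rows therefore lie in the shell

$$\Sigma=\{\theta:s/2\le\operatorname{dist}(o,\theta)\le2u_0r\}.$$

Let $\Pi:\mathbb S\setminus\{o\}\to\mathbb R^D$ be stereographic projection from $o$. The closed cap $\{\theta:\operatorname{dist}(x_a,\theta)\ge R(x_a)\}$ avoids $o$, so its image is a Euclidean ball. This ball contains $\Pi\vartheta_b$ for all $b\ne a$, and its interior does not contain $\Pi\vartheta_a$. Balls are strictly convex. Hence $\Pi\vartheta_1,\dots,\Pi\vartheta_k$ *are in convex position*.

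If $D=1$, this gives $k\le2$. Suppose $D\ge2$. At the point $\Pi\theta$, the image of $\sigma$ has density proportional to $\sin^{2D}(\operatorname{dist}(o,\theta)/2)$. This density is at most $Cr^{2D}$ on $\Pi\Sigma$, which lies in a ball of radius $\cot(s/4)\le C/r$. So the image of $\sigma|_\Sigma$ is at most $Cf$ times the uniform probability measure on that ball. By (2),

$$\Pr(\Omega,\ I_o\ge k)\le\binom mk(Cf)^kp_k\le\big(C\rho\,k^{-d/(d-2)}\big)^k.$$

This is at most $2^{-k}$ once $k$ exceeds a constant multiple of $\rho^{1-2/d}$. Summing over $k$ proves the bound. ∎

### B.2 Proof of the lower bound in Theorem 4

We prove a stronger statement, in which the inputs are chosen before the rows. It implies the lower bound, because the points of $Z$ that have private units form a mutually novel set.

**Lemma 11.** *If $\rho\le m/4$, there is a deterministic set $Z$ with $|Z|\ge cm\rho^{-2/d}$ such that each $x\in Z$ has a private unit with probability at least $0.9$.*

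*Proof.* Take a maximal $(u_1+2)r$-separated set of centers. It has at least $c/f$ elements. If $d=2$, or if $\rho$ is below any fixed constant, the centers themselves suffice by the definition of $u_1$.

Otherwise let $\delta=Q\rho^{-1/d}$. We choose the constant $Q$ large below, and assume that $\rho$ is large in terms of $Q$, so that in particular $\delta\le1$. Through each center $o$ take a great subsphere $E$ of dimension $D-1$. A *patch* is a maximal $\delta r$-separated subset of $E\cap B(o,r/2)$. Let $Z$ be the union of one patch per center. Then

$$|Z|\ge cf^{-1}\delta^{-(D-1)}=cQ^{-(D-1)}m\rho^{-2/d}.$$

Fix $x$ in a patch. With probability at least $0.99$, it shares no unit with any other patch. By Lemma 7(c), with probability at least $0.98$ the value $s=R(x)$ satisfies $|mv(s)-\rho|\le10\sqrt\rho$. Condition on such an $s$. Then $r/2\le s\le2r$, and $s\le\pi/2-c$ because $v(s)\le0.3$.

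Under this conditioning, $\rho-1$ rows are uniform inside $B=B(x,s)$ and $m-\rho$ rows are uniform outside it, all independently. Their intensities with respect to $\sigma$ are $(\rho-1)/v(s)$ and $(m-\rho)/(1-v(s))$. Both equal $m(1+O(\rho^{-1/2}))$.

For another point $y$ of the patch, write $\operatorname{dist}(x,y)=br$, so that $\delta\le b\le1$. The constants in the next three steps do not depend on $Q$.

**Step 1: rows in the normal direction are nearer to $x$ than to $y$.** Let $\theta$ lie at distance $p\le s$ from $x$, in a direction making an angle $\varphi\le c_1\delta$ with a fixed unit normal to $E$. Let $z$ be the point of $E$ nearest to $\theta$. Then $\tan\operatorname{dist}(x,z)=\tan p\,\sin\varphi$. For small $c_1$, this gives $\operatorname{dist}(x,z)\le\delta r/4$. The spherical Pythagorean theorem yields

$$\cos p-\cos\operatorname{dist}(\theta,y)\ge\cos s\,\big(\cos(br/4)-\cos(3br/4)\big)\ge cb^2r^2.$$

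Since $\operatorname{dist}(\theta,y)\le3r$, there is a constant $a\in(0,1/4]$ such that

$$\operatorname{dist}(\theta,y)\ge p+3ab^2r.\tag{3}$$

**Step 2: such a row exists near the boundary of $B$.** The points with $\varphi\le c_1\delta$ and $s-a\delta^2r\le p<s$ occupy a fraction at least $c\delta^{D-1}\delta^2=cQ^d/\rho$ of $B$. So some row $\theta$ lies among them with probability at least $1-e^{-cQ^d}$.

**Step 3: $R(y)$ is not much larger than $s$.** Let $B'=B(y,s+ab^2r)$. Let $W$ be the number of outer rows in $B'$ minus the number of inner rows outside $B'$. If $W\ge1$, then $B'$ contains at least $\rho$ rows, and so $R(y)\le s+ab^2r$.

We have $\sigma(B')-\sigma(B)\ge cb^2f$ and $\sigma(B\triangle B')\le Cbf$. Since $b\sqrt\rho\ge Q$, for large $Q$ we get

$$\mathbb EW\ge c\rho b^2-C\sqrt\rho\,b\ge\tfrac c2\rho b^2,\qquad\operatorname{Var}W\le C\rho b.$$

Bernstein's inequality gives $\Pr(W\le0)\le e^{-c\rho b^3}$. At most $Ck^{D-1}$ points of the patch have $k\delta\le b<(k+1)\delta$. For these, $\rho b^3\ge Q^3k^3$, because $d\ge3$. The probability of failure for some $y$ is therefore at most $C\sum_{k\ge1}k^{D-1}e^{-cQ^3k^3}$.

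Choose $Q$ so that Steps 2 and 3 fail with total probability at most $0.05$. When both succeed, (3) gives

$$\operatorname{dist}(\theta,y)\ge s+2ab^2r>R(y)$$

for every other $y$ in the patch. Thus $\theta$ is active for $x$ and for no such $y$. The failure probabilities sum to at most $0.08$. ∎

## Appendix C. Proof of Theorem 5

**Part (a).** Fix the rows and $x$, and put $\Delta=|g(x)|$. Suppose $\Delta>2\ell(x)^\alpha$. We take $g(x)>0$; the other sign is symmetric. Then $g\ge\Delta/2$ on every active cell. If $p_0,p_1$ are the masses of the two classes in an active cell $C_j$, the Chernoff bound gives

$$\Pr(N_{1j}\le N_{0j})\le e^{-n(\sqrt{p_1}-\sqrt{p_0})^2}\le e^{-n\mu(C_j)\Delta^2/8}.$$

By (1) and a union bound, the conditional expected loss at any $x$ is at most

$$2\ell(x)^\alpha+\sup_{\Delta>0}\Delta\min\{1,\rho e^{-n\nu(x)\Delta^2/8}\}\le2\ell(x)^\alpha+\sqrt{\frac{8\Lambda}{n\nu(x)}}.$$

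By Lemma 8,

$$\int\nu^{-1/2}d\mu\le\int_0^\infty\min\{1,I/t^2\}\,dt=2\sqrt I.$$

Average over the rows, using Lemma 7(b), Jensen's inequality and Theorem 4.

**Part (b).** Apply Lemma 9 with $\psi=g$. Then $\phi=T=0$, and $\mathbb E\omega(X)\le Cr^\alpha$ by Lemma 7(b).

**Part (c).** Le Cam's two-point bound, applied to one atom with $g=\pm c/\sqrt n$, gives $\mathcal E\ge c/\sqrt n$. Together with Lemma 10 at $s=r$, this gives $\mathcal E\ge cr^\alpha$ for every $n$.

It remains to show $\mathcal E\ge c\sqrt{\min\{V,1/\Lambda\}}$. Let $C_0$ be a large constant. If $n<C_0\Lambda$, the two-point bound suffices. Otherwise let $\mu$ be uniform on

$$K=\min\{|Z|,\lfloor n/(C_0\Lambda)\rfloor\}$$

points of the set $Z$ from Lemma 11. Put $q=n/K\ge C_0\Lambda$, and let $g$ be the constant $\Delta=0.1/\sqrt q$.

Fix an atom $x$ and rows for which it has $t\ge1$ private units relative to these atoms. For each of its other active units, choose another atom in that cell. With probability at least $1-2\rho e^{-q/32}\ge0.99$, every chosen atom carries at least $q/8$ examples of class $0$. For large $C_0$, we also have $\rho\gamma^{q/8}\le1-\gamma$.

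Let $n_l$ count the examples of class $l$ at $x$. The difference $n_1-n_0$ has mean $0.1\sqrt q$ and variance at least $q/2$. By the Berry–Esseen theorem, $\Pr(n_0>n_1)\ge1/4$ for large $C_0$. On these two events,

$$S_0(x)\le\gamma^{n_0}(t+1-\gamma)\le t\gamma^{n_1}\gamma(2-\gamma)<t\gamma^{n_1}\le S_1(x).$$

So FlyNN differs from the Bayes rule at $x$ with probability at least $0.9\cdot0.24$. Hence $\mathcal E\ge c\sqrt{K/n}\ge c\sqrt{\min\{V,1/\Lambda\}}$. ∎

## Appendix D. Analysis of consistency

### D.1 Sufficiency in Theorem 1

Assume $f\to0$ and $nf\to\infty$. Under (iii), every subsequence has a further subsequence on which $\rho$ or $n(1-\gamma)$ is bounded. It therefore suffices to treat the two cases below. In both, fix $\varepsilon\in(0,1)$, let $\psi$ be Lipschitz, and put $\phi=|g-\psi|$. We can make $\int\phi\,d\mu$ as small as we wish. For fixed $\psi$, Lemma 7(b) gives $\mathbb E\omega(X)\to0$.

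**Case 1: $n(1-\gamma)$ is bounded.** Then $\gamma^{-n}\le M$ for some $M$ and all large $n$. Fix $x$ with $\mu(B(x,\varepsilon r))>0$. We have

$$H(x)\ge\int_{B(x,\varepsilon r)}\big(\rho-|A(x)\setminus A(y)|\big)\,d\mu(y).$$

By Lemma 7(b,d) and Markov's inequality, with probability at least $1-C\varepsilon$ both $H(x)\ge\rho\,\mu(B(x,\varepsilon r))/2$ and $\ell(x)\le r/\varepsilon$ hold. On this event,

$$T(x)\le\frac2{\mu(B(x,\varepsilon r))}\int_{B(x,r/\varepsilon)}\phi\,d\mu.\tag{4}$$

Any cap of radius $r/\varepsilon$ is covered by $C\varepsilon^{-2D}$ sets of diameter at most $\varepsilon r$. The integral of $d\mu(x)/\mu(B(x,\varepsilon r))$ over each such set is at most $1$. By Fubini's theorem, the right side of (4) has $\mu$-integral at most $C\varepsilon^{-2D}\int\phi\,d\mu$. Since the loss is at most $1$, Lemma 9 gives

$$\limsup_n(L_n-L^*)\le C\varepsilon+(1+CM\varepsilon^{-2D})\int\phi\,d\mu.$$

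Let $\int\phi\,d\mu\to0$, and then let $\varepsilon\to0$.

**Case 2: $\rho$ is bounded or $d=2$.** A *chain* is a family of sets totally ordered by inclusion. There is a constant $\kappa$, independent of $n$, with two properties:

1. Every family of cells has a subfamily with the same union that covers each point at most $\kappa$ times.
2. For each $x$, there are at most $\kappa$ finite chains such that every cell containing $x$ is a disjoint union of at most two of their members.

For bounded $\rho$, take $\kappa=\sup_n\rho$ and regard each active cell as a chain.

For $d=2$, the cells are arcs. Indeed, let $z$ lie on a shortest geodesic from $\theta_j$ to a point $y\in C_j$. By the triangle inequality, every row ranked ahead of $j$ at $z$ is also ranked ahead of it at $y$. So $z\in C_j$, and $C_j$ is connected. Among three arcs with a common point, one is contained in the union of the others. This gives property 1 with $\kappa=2$. Cutting the arcs at $x$ into left and right parts gives property 2.

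In both situations $\mathbb EI=O(1/f)$, by Theorem 4. Lemma 8 then shows that $n\nu(X)\to\infty$ in probability.

Choose $\psi$ with $\int\phi\,d\mu\le\varepsilon^2$. By property 1, the cells with $\int_{C_j}\phi\,d\mu>\varepsilon\mu(C_j)$ have a union of mass at most $\kappa\varepsilon$. Also $\mu\{\phi>\varepsilon\}\le\varepsilon$ and $\Pr(\omega(X)>\varepsilon)\to0$. Hence, with probability at least $1-(\kappa+1)\varepsilon-o(1)$,

$$|G(C_j)-g(X)\mu(C_j)|\le3\varepsilon\mu(C_j)\quad\text{for all }j\in A(X).\tag{5}$$

Now condition on the rows and on $X$, and write $\nu=\nu(X)$. For a finite chain of sets of mass at most $u$, symmetrization and Doob's $L^2$ inequality give

$$\mathbb E\max_F(\hat G(F)-G(F))^2\le16u/n.$$

Apply this and Markov's inequality with $u=2^i\nu$ for each $i\ge0$, and sum over $i$. With probability at least $1-C\kappa/(\varepsilon^2n\nu)$, every member $F$ of the chains in property 2 satisfies $|\hat G(F)-G(F)|\le\varepsilon(\mu(F)+\nu)$. Every active cell then satisfies $|\hat G(C_j)-G(C_j)|\le3\varepsilon\mu(C_j)$.

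If (5) also holds and $|g(X)|>6\varepsilon$, all active cells have the Bayes label as their strict majority. By (1), the loss is zero. Therefore $\limsup_n(L_n-L^*)\le(\kappa+7)\varepsilon$, and $\varepsilon$ was arbitrary. ∎

### D.2 Proof of Theorem 2

Work along a subsequence on which $\rho\to\infty$ and $n(1-\gamma)\to\infty$. By (i), $r\to0$. Call a distribution *simple* if it has finite support and each support point has a single label. Simple distributions are weakly dense and have Bayes error zero.

**Step 1: a perturbation on which FlyNN fails.** Fix a simple $P$ and $\varepsilon\in(0,1)$. Let $J=J(d)$ be such that every cap of radius $3r$ has an $(r/2)$-net of size at most $J$. Put $K=\lceil8J/\varepsilon\rceil$ and $\delta=1/(8K^2)$. Form $P_n$ by replacing each atom of $P$, with location $o$, label $l$ and mass $p$, by two groups of atoms:

- $K$ *targets* of label $l$, at distances $r/K,2r/K,\dots,r$ from $o$ along one geodesic, sharing mass $(1-\varepsilon)p$ equally;
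- at most $J$ *guards* of label $1-l$, forming an $(r/2)$-net of $B(o,3r)$ and sharing mass $\varepsilon p$ equally.

The Prokhorov distance between $P_n$ and $P$ is at most $\varepsilon+o(1)$. The number of atoms is bounded in $n$. By Lemma 7(c) and Chebyshev's inequality, the following hold with probability tending to one:

- $|R/r-1|\le\delta$ at every atom;
- each guard of $o$ receives at least $np\varepsilon/(2J)$ examples;
- each target of $o$ receives at most $2np/K\le np\varepsilon/(4J)$ examples.

Let $x$ be a target of $o$. Every row active for $x$ lies in $B(o,3r)$, and so is active for a guard. Thus

$$S_{1-l}(x)\le\rho\,\gamma^{np\varepsilon/(2J)}.$$

In normal coordinates at $o$, rescaled by $1/r$, distances converge uniformly on bounded sets to Euclidean distances in $\mathbb R^D$. Since $D\ge2$, there is a unit vector $e$ perpendicular to the line of targets. The point $x+(1-2\delta)e$ has Euclidean distance $1-2\delta$ from $x$. Its distance from every other target is at least

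$$\sqrt{(1-2\delta)^2+K^{-2}}=1+2\delta.$$

So, for large $n$, rows within rescaled distance $\delta/2$ of this point are active for $x$ and for no other target of $o$. They are also inactive for atoms near other centers, because $r\to0$. With probability tending to one there are at least $a\rho$ such rows, where $a=(\delta/2)^D/2$. Hence $S_l(x)\ge a\rho\,\gamma^{np\varepsilon/(4J)}$, and

$$\frac{S_{1-l}(x)}{S_l(x)}\le\frac1a\exp\Big(-\frac{p\varepsilon}{4J}\,n(1-\gamma)\Big)\to0.$$

All targets are misclassified with probability tending to one. Therefore $L_n(P_n)\ge1-\varepsilon-o(1)$.

**Step 2: Baire category.** For each fixed input, the hash is almost surely constant near that input. By dominated convergence, the probability over the rows of an error is a continuous function of the $n+1$ labeled points. So $L_n$ is weakly continuous. The sets

$$\{P:L_n(P)>1-1/k\text{ for some }n\ge k\},\qquad k=1,2,\dots,$$

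are therefore open, and they are dense by Step 1.

The Bayes error is the infimum of $\mathbb E|Y-\psi(X)|$ over continuous $\psi:\mathbb S\to[0,1]$, so it is upper semicontinuous. The sets $\{L^*<1/k\}$ are thus open, and they are dense because they contain the simple distributions.

The space of distributions is compact and metrizable. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Its members have the stated properties. ∎

### D.3 Necessity in Theorem 1

If (i) fails, then $r\to s>0$ along a subsequence. The fixed distribution $P_s$ of Lemma 10 shows that FlyNN is inconsistent.

Suppose (i) holds and $nf$ is bounded along a subsequence. Take $X\sim\sigma$ and $Y\equiv1$. With probability at least $0.99\,(1-v(u_1r))^n$, all cells containing $X$ are empty. This probability is bounded away from zero for large $n$ in the subsequence. On that event both scores equal $\rho$, and FlyNN errs.

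Finally, if $d\ge3$, (i) holds and (iii) fails, apply Theorem 2. ∎

### D.4 Proof of Proposition 3

The condition $\rho\ge m^{3/4}$ says that $\rho\ge f^{-3}$. Put $\delta=f^{5/(2D(D-1))}$. Since $D\ge2$,

$$\rho\delta^2\ge f^{-1/2},\qquad\rho\delta^{d/2}\to\infty,\qquad(r\sqrt\delta)^{D-1}=o(f).$$

At a fixed point, Chernoff bounds give $\Pr(|R/r-1|>\delta)\le2e^{-c\rho\delta^2}$. The sphere has a $\delta r$-net of size polynomial in $1/f$, and $R$ is 1-Lipschitz. So $\sup|R/r-1|\le2\delta$ with probability tending to one. On this event,

$$B(\theta_j,(1-3\delta)r)\subset C_j\subset B(\theta_j,(1+2\delta)r)\quad\text{for all }j.$$

Fix $x$ on the equator, and fix an $(r/4)$-net of $B(x,2r)$ of bounded size. Every cell containing $x$ contains a cap of radius $r/4$ around a point of this net. With probability tending to one, each of these caps contains at least $c\varepsilon nf$ examples of class $0$. Hence $S_0(x)\le\rho\gamma^{c\varepsilon nf}$.

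Now consider the rows at distance between $(1-4\delta)r$ and $(1-3\delta)r$ from $x$, in a direction within angle $\sqrt\delta$ of a unit normal to the equator. Their expected number is at least $c\rho\delta^{d/2}$. So one of them, $\theta_j$, exists with probability tending to one. It is active for $x$, and its distance from the equator is at least $(1-C\delta)r$.

By the spherical Pythagorean theorem, $C_j$ meets the equator in a set of diameter $O(r\sqrt\delta)$. This set has class-$1$ mass $o(f)$. By Markov's inequality, $N_{1j}/(nf)\to0$ in probability. Since $S_1(x)\ge\gamma^{N_{1j}}$, with probability tending to one

$$S_0(x)/S_1(x)\le\rho\,\gamma^{c\varepsilon nf/2}.$$

The right side tends to zero because $nf/\log m\to\infty$. Thus FlyNN predicts $0$ at $x$ with probability tending to one. Integrating over the equator gives $\liminf_nL_n\ge1-\varepsilon$. ∎
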